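# Message Passing for Quadratic Optimization: A Fourth-Root Law for the Worst-Case Transmission Cost

Claude

*Autonomous unpublished manuscript*

We ask how many parameters a network must transmit to minimize a positive-definite quadratic function whose sparsity pattern is the network itself. The network is synchronous, its graph and a bound $\kappa$ on the condition number are known, and only transmissions are charged. With $n$ nodes of degree at most $d$, Chebyshev iteration transmits about $d\sqrt\kappa$ parameters per node. We give a deterministic algorithm that, on every connected graph, transmits $d+\sqrt d\,\kappa^{1/4}$ parameters per node on average, up to logarithmic factors. It needs no walk-summability or diagonal dominance. We also prove a matching lower bound. For large $\kappa$, $n\ge\sqrt\kappa$, and $d$ between $6$ and a constant times $\sqrt\kappa/\log\kappa$, there is a graph on which every algorithm with parameters of logarithmic length needs $\sqrt d\,\kappa^{1/4}$ of them per node, again up to logarithmic factors. This holds even for algorithms that are nonlinear, randomized, or allowed to broadcast to their neighbors.

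## 1 Introduction

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes. The nodes wish to solve

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\tfrac12x^\top Jx-h^\top x,\tag{1.1}$$

where $J$ is symmetric positive definite and $J_{ij}=0$ whenever $i\ne j$ are not adjacent. Node $i$ holds $h_i$ and row $i$ of $J$, and it must estimate its own component of $x^*=J^{-1}h$. We write $\kappa$ for a bound on the condition number of $J$.

In a wireless sensor network, transmission power is scarce. For this reason Zhang and Heusdens (2012) compared algorithms for equation 1.1 by the number of parameters that they transmit. Their linear coordinate-descent (LiCD) algorithm sends one parameter per directed edge and iteration, where min-sum sends two. Like min-sum (Malioutov, Johnson, & Willsky, 2006), it converges when $J$ is walk-summable, and an outer loop extends it to general $J$.

For general $J$, the standard benchmark is Chebyshev iteration (Golub & Varga, 1961). It matches the worst-case rate of conjugate gradients without inner products, and it transmits about $|E|\sqrt\kappa$ parameters. The iteration count $\sqrt\kappa$ is optimal among methods that access $J$ through matrix-vector products (Braverman, Hazan, Simchowitz, & Woodworth, 2020; Dereziński, Epperly, & Meyer, 2026). A network can do more than that, because it can also move entries of $J$. Overlapping Schwarz methods solve subproblems on groups of nodes, and their rate improves with the overlap (Toselli & Widlund, 2005; Shin, Zavala, & Anitescu, 2020). For Laplacian matrices, sparsification removes the polynomial dependence of the number of rounds on $\kappa$ (Forster et al., 2021).

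Lower bounds on communication are known for exact algebraic computation (Luo & Tsitsiklis, 1993) and for linear systems and regression problems shared among servers (Vempala, Wang, & Woodruff, 2020; Ghadiri et al., 2024). To our knowledge, none of this work answers the question behind the LiCD algorithm: what is the least total number of parameters with which the network can solve equation 1.1?

We answer it in the worst case, up to logarithmic factors, in the synchronous model of section 2.1, where $G$ and $\kappa$ are known and local computation is free. Theorem 1 gives an algorithm with cost

$$\tilde O\big(|E|+\sqrt{n|E|}\,\kappa^{1/4}\big)$$

on every connected graph. Theorem 2 gives graphs of maximum degree at most $d$ on which every algorithm with parameters of logarithmic length has cost

$$\tilde\Omega\big(n\sqrt d\,\kappa^{1/4}\big),$$

provided that $\kappa$ is large, $n\ge\sqrt\kappa$, and $6\le d\le c_0\sqrt\kappa/\log\kappa$. Tildes hide logarithmic factors. In this range, the optimal cost per node is the square root of the Chebyshev cost $d\sqrt\kappa$.

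The algorithm replaces the pairwise minimization of LiCD by minimization over clusters of radius about $w$. It is an accelerated additive Schwarz method, arranged so that only values on cluster boundaries travel during the iteration. Collecting the coefficients costs about $|E|w$, and the iteration costs about $n\sqrt\kappa/w$. Most of our work goes into showing that no use of the links can improve on the balance between these two terms.

Section 2 gives the model and the algorithm, and section 3 proves the upper bound. Section 4 studies a communication game, which section 5 embeds in a network to prove the lower bound. Section 6 concludes.

## 2 Cluster Coordinate-Descent Algorithm

**2.1 Message-Passing Framework.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|x\|_J^2=x^\top Jx$. A pair $(J,h)$ with the sparsity pattern of $G$ is *admissible* if

$$\kappa^{-1}I\preceq J\preceq I,\qquad \|h\|\le1.\tag{2.1}$$

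All nodes know $G$, $\kappa$, and an accuracy $\epsilon$. The goal is an estimate with $\|\hat x-x^*\|\le\epsilon$.

A *parameter* is a word of $B$ bits. In each round, a node may send any number of parameters to its neighbors. They may be arbitrary measurable functions of its data, of what it received in earlier rounds, and of shared random bits. The algorithm must halt within $2^B$ rounds, so that the timing of a parameter conveys no more than its content. The *cost* is the total number of parameters sent, with every hop counted. Local computation and storage are not charged.

**2.2 Construction of the Clusters.** We use several partitions of $V$ into clusters. For partition $a$, let $\Gamma_a$ be the set of nodes that have a neighbor in another cluster, and put $\Gamma=\bigcup_a\Gamma_a$. The construction is that of Miller, Peng, and Xu (2013) and does not involve $(J,h)$.

**Lemma 1.** *Let $w\ge1$ be an integer, $s=\lceil\log_2(8n)\rceil$, and $R=4w\ln(8ns)$. There are $s$ partitions of $V$ such that:*

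1. *Every cluster has a node of $G$, its head, within distance $R$ of all its members.*
2. *$|\Gamma|\le4sn/w$.*
3. *Every node $i$ satisfies $\operatorname{dist}(i,\Gamma_a)\ge w$ for some $a$.*

**Proof.** Give the nodes independent exponential variables $\xi_u$ of mean $4w$. Assign $i$ to the head $u$ that maximizes $\xi_u-\operatorname{dist}(u,i)$. Then $\operatorname{dist}(u,i)\le\xi_u$. If $u$ wins by a margin greater than $2r$, every node within distance $r$ of $i$ also chooses $u$. By memorylessness, this margin occurs with probability at least $e^{-r/(2w)}$. Taking $r=1$ and $r=w$ gives

$$\Pr(i\in\Gamma_a)\le\frac1{2w},\qquad \Pr(\operatorname{dist}(i,\Gamma_a)\ge w)>\frac12.$$

Draw $s$ partitions independently. Properties 1 and 3 each fail with probability at most $1/8$ by a union bound, and so does property 2 by Markov's inequality. ∎

**2.3 Updating Expressions and Their Cost.** Define

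$$F_a(x)=\arg\min\{f(y):y_i=x_i\text{ for all }i\in\Gamma_a\}.\tag{2.2}$$

A node outside $\Gamma_a$ has all its neighbors in its own cluster, so this problem separates over the clusters. A head can solve its part from the data of its members and the values of $x$ at those members that lie in $\Gamma_a$. Put

$$\mu=\frac1{s^2(1+2s\kappa/w^2)},\qquad\beta=1-\sqrt\mu .$$

Starting from $x^{(0)}=x^{(-1)}=0$, we iterate

$$x^{(t+1)}=\frac{1+\beta^2}{s}\sum_{a=1}^sF_a(x^{(t)})-\beta^2x^{(t-1)}.\tag{2.3}$$

Every $F_a(x)$ depends only on the restriction of $x$ to $\Gamma$. Equation 2.3 is therefore a closed recursion on $\Gamma$, and the other components need not be computed. Table 1 gives the algorithm.

Table 1: Cluster Coordinate Descent.

| Stage | Operation | Cost at most |
|---|---|---|
| 1. Collect | Each node sends $h_i$ and its row of $J$ to its $s$ heads. | $2sR(\lvert E\rvert+n)$ |
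| 2. Iterate, $t_*$ times | Each $i\in\Gamma$ sends $x_i^{(t)}$ to its heads, receives the values $F_a(x^{(t)})_i$, and applies equation 2.3. | $2sR\lvert\Gamma\rvert$ each time |
| 3. Output | The heads of partition 1 collect $x^{(t_*)}$ on $\Gamma_1$ and distribute $\hat x=F_1(x^{(t_*)})$. | $2Rn$ |

Routes and timing are fixed in advance, so no addresses are sent. Since $R|\Gamma|=O(n\log^2n)$, one iteration costs $O(n\log^3n)$ whatever the value of $w$.

## 3 Convergence and Transmission Cost

Let $\Pi_a$ be the projection, orthogonal in the $J$ inner product, onto the vectors that vanish on $\Gamma_a$. Since $f(y)-f(x^*)=\frac12\|y-x^*\|_J^2$, we have

$$F_a(x)-x^*=(I-\Pi_a)(x-x^*).\tag{3.1}$$

The next lemma combines the stable-decomposition argument of Schwarz theory (Toselli & Widlund, 2005) with a discrete form of the IMS localization formula (Simon, 1983).

**Lemma 2.** *The eigenvalues of $\frac1s\sum_a\Pi_a$ lie in $[\mu,1]$.*

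**Proof.** The operator is an average of $J$-orthogonal projections, so only the lower bound needs proof. Fix $a$, and give node $i$ the level $r_i=\min\{w,\operatorname{dist}(i,\Gamma_a)\}$. Let $\mathsf S_a$ and $\mathsf C_a$ be the diagonal matrices with entries $\sin\frac{\pi r_i}{2w}$ and $\cos\frac{\pi r_i}{2w}$.

The levels of adjacent nodes differ by at most one. Hence the part of $J$ that joins different levels is $J'=\frac12(J-\Delta J\Delta)$, where $\Delta=\operatorname{diag}((-1)^{r_i})$. In particular $J'\succeq-\frac12I$, and

$$\mathsf S_aJ\mathsf S_a+\mathsf C_aJ\mathsf C_a=J-\Big(1-\cos\frac\pi{2w}\Big)J'\preceq J+w^{-2}I.$$

Thus multiplying a vector $y$ by $\mathsf S_a$ or $\mathsf C_a$ increases $\|y\|_J^2$ by at most $\|y\|^2/w^2$. It does not increase $\|y\|$.

Given $x$, put $x_a=\mathsf S_a^2\mathsf C_{a-1}^2\cdots\mathsf C_1^2x$. This vector vanishes on $\Gamma_a$. The sum $\sum_ax_a$ telescopes to $x-\mathsf C_s^2\cdots\mathsf C_1^2x$, which equals $x$ by property 3 of lemma 1. Moreover,

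$$\|x_a\|_J^2\le\|x\|_J^2+2s\|x\|^2/w^2\le(1+2s\kappa/w^2)\|x\|_J^2.$$

The Cauchy-Schwarz inequality now gives

$$\|x\|_J^4=\Big(\sum_a\langle\Pi_ax,x_a\rangle_J\Big)^2\le s(1+2s\kappa/w^2)\,\|x\|_J^2\sum_a\langle x,\Pi_ax\rangle_J,$$

which is the claim. ∎

**Theorem 1.** *Let $G$ be connected, $\kappa\ge1$, $0<\epsilon\le\frac12$, and $\lambda=\log(n\kappa/\epsilon)$. In the model of section 2.1, cluster coordinate descent can be run with $B=O(\lambda)$ so that $\|\hat x-x^*\|\le\epsilon$ for every admissible input. It uses $O(\sqrt\kappa\,\lambda^4)$ rounds and has cost*

$$O\Big(\big(|E|+\sqrt{n|E|}\,\kappa^{1/4}\big)\lambda^6\Big).$$

**Proof.** First round the entries of $J$ and $h$ to multiples of a number $\eta\le\epsilon/(8n\kappa^2)$. This moves the solution by at most $2\kappa(n\eta+n\eta\kappa)\le\epsilon/2$. After division by 2, the rounded pair is admissible with $4\kappa$ in place of $\kappa$. Changing $\kappa$ and $\epsilon$ by constant factors, we may therefore assume that stage 1 transmits the data exactly.

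During stage 2, round all replies and stored values to multiples of $\eta$. For the analysis, let the components outside $\Gamma$ follow equation 2.3 exactly. By equation 3.1, the error $e^{(t)}=x^{(t)}-x^*$ satisfies

$$e^{(t+1)}=(1+\beta^2)\Big(I-\frac1s\sum_a\Pi_a\Big)e^{(t)}-\beta^2e^{(t-1)}+\nu^{(t)},\qquad\|\nu^{(t)}\|_J\le2\eta\sqrt n.$$

We have $(1+\beta^2)(1-\mu)\le2\beta$. By lemma 2, in a $J$-orthonormal eigenbasis the coefficient of $e^{(t)}$ has the form $2\beta\cos\theta$. The impulse response of this scalar recursion is $\beta^t\sin((t+1)\theta)/\sin\theta$, of modulus at most $(t+1)\beta^t$. These bounds sum to $1/\mu$. Since $\|e^{(0)}\|_J\le\sqrt\kappa$,

$$\|e^{(t)}\|_J\le(2t+1)\beta^t\sqrt\kappa+2\eta\sqrt n/\mu.\tag{3.2}$$

Applying $F_1$ does not increase the $J$-norm of the error, and $\|e\|\le\sqrt\kappa\|e\|_J$. Allowing for a last rounding in stage 3, accuracy $\epsilon$ is reached with $\log(1/\eta)=O(\lambda)$ and

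$$t_*=O(\lambda/\sqrt\mu)=O\big(\lambda^{5/2}(1+\sqrt\kappa/w)\big).$$

Equations 3.1 and 3.2 also bound every transmitted value by a polynomial in $n$ and $\kappa$. Hence $B=O(\lambda)$ suffices.

By Table 1, the cost is $O\big(\lambda^6(|E|w+n+n\sqrt\kappa/w)\big)$, and the number of rounds is $O(Rt_*)$. Take $w=\lceil(n\sqrt\kappa/|E|)^{1/2}\rceil$ and use $n\le2|E|$. ∎

## 4 A Communication Game

Let $k$ be even and sufficiently large, and let $L$ be an integer with $\log_2k\le L\le k/4096$. There are $2L$ players. Player $j$ holds a matrix $U_j$, and these matrices are independent and Haar distributed on $SO(k)$. For a fixed unit vector $b$, put

$$M=U_{2L}\cdots U_1,\qquad x^\circ=(I-M)^{-1}b.\tag{4.1}$$

The inverse exists almost surely. The players write bits on a common board. The contents of the board determine who writes next and, at the end, an estimate of $x^\circ$. We show that order $k^2$ bits are needed.

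The proof introduces an observer who reads the board and from time to time has the action of $M$ on further vectors disclosed. Each disclosed dimension is paid for by order $k$ bits of the protocol, and order $k$ dimensions are needed before $x^\circ$ can be located.

**4.1 A Measure of Progress.** Suppose that $M$ is known on a subspace $S$. Let $P$ and $Q$ be the orthogonal projections onto $S^\perp$ and $(MS)^\perp$, and define

$$N=M(I-P),\qquad H=(I-N)^{-1},\qquad\tau(S)=b^\top Hb.$$

A fixed vector of $N$ would be a fixed vector of $M$, so $H$ exists. All these objects are determined by the restriction of $M$ to $S$. Initially $\tau(\{0\})=1$.

**Lemma 3.** *The following hold.*

1. *$\|PHb\|^2=\|QH^\top b\|^2=2\tau(S)-1$, and $\|PHQ\|\le1$.*
2. *If $\operatorname{dist}(x^\circ,S)\le\frac14$, then $\tau(S)\le\frac58$.*
3. *Let $X$ have orthonormal columns in $S^\perp$, and put $Y=MX$ and $K=X^\top HY$. Then*

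$$\tau(S\oplus\operatorname{range}X)-\tau(S)=b^\top HY(I-K)^{-1}X^\top Hb.\tag{4.2}$$

**Proof.** From $I-N^\top N=P$ and $I-NN^\top=Q$ we get

$$H+H^\top-I=H^\top PH=HQH^\top.$$

Evaluating at $b$ gives the two equalities. If $u\perp MS$, then $u^\top N=0$ and so $u^\top H=u^\top$. Evaluating at $u$ then gives $\|PHu\|=\|u\|$, which completes part 1.

Since $x^\circ=b+Nx^\circ+MPx^\circ$, we have $PHb=Px^\circ-PHMPx^\circ$. The vector $MPx^\circ$ is orthogonal to $MS$. Hence $\|PHb\|\le2\|Px^\circ\|\le\frac12$, and part 2 follows from part 1.

Enlarging $S$ replaces $N$ by $N+YX^\top$, so part 3 is the Woodbury identity. ∎

**4.2 The Observer's Knowledge.** Fix $\delta=1/512$ and $\gamma=10^{-5}$. At any time, the observer knows $U_j$ on a subspace $D_j$ of dimension at most $\gamma k$. The Haar law conditioned on this restriction is the *reference law* of player $j$. The observer also knows that $U_j$ belongs to a set $\mathcal U_j$ of reference measure $\alpha_j>0$.

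Every piece of information will be a function of the history and of a single $U_j$. Given the history, the matrices therefore remain independent, and $U_j$ has its reference law conditioned on $\mathcal U_j$. We use the potential

$$\Psi=\sum_j\ln(1/\alpha_j)\ge0,$$

which starts at zero. A bit on the board splits one set $\mathcal U_j$ in two, so it raises $\Psi$ by at most $\ln2$ in expectation.

A *probe* of player $j$ is either $y=U_jv$ with $v\perp D_j$, or $y=U_j^\top v$ with $v\perp U_jD_j$, where $v$ is a known unit vector. Under the reference law, $y$ has the uniform distribution $\sigma$ on the unit sphere of a subspace of dimension $k'\ge k/2+2$. Let $\alpha_j(y)$ be the reference measure of $\mathcal U_j$ given $y$. The actual density of $y$ with respect to $\sigma$ is $\alpha_j(y)/\alpha_j$. Disclosing $y$ enlarges $D_j$ by one dimension and replaces $\alpha_j$ by $\alpha_j(y)$. By Jensen's inequality, this does not raise $\Psi$ in expectation.

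For a 1-Lipschitz function $\phi$ with spherical mean $\bar\phi$, concentration on the sphere states that $\sigma(\phi>\bar\phi+r)\le e^{-(k'-2)r^2/2}$ (Ledoux, 2001, chap. 2). In particular,

$$\sigma\big(\phi>\bar\phi+\tfrac18\big)\le e^{-2\delta k}.\tag{4.3}$$

**Definition 1.** *A player is spread if, given the history, every probe $y$ of that player and every 1-Lipschitz $\phi$ satisfy $\Pr\big(\phi(y)>\bar\phi+\frac18\big)\le2e^{-\delta k}$.*

All players are spread at the start. The following test restores this property. It adapts the density-restoring partition of Göös, Pitassi, and Watson (2017) to the orthogonal group.

**Lemma 4.** *There is a test, involving only $U_j$, with two kinds of outcome. After a pass, $D_j$ is unchanged and player $j$ is spread. After a failure, exactly one probe has been disclosed. The expected change of $\Psi$ is at most $1-\delta k\Pr(\text{failure})$.*

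**Proof.** To keep all choices measurable, list in a fixed order the probes whose vector $v$ is the normalized projection of a rational vector. Start with $\mathcal U^1=\mathcal U_j$. Given $\mathcal U^a$, of reference measure $\alpha^a$, find the first listed probe $y$ for which the event

$$\alpha^a(y)>e^{\delta k}\alpha^a$$

has probability greater than $e^{-\delta k}$ conditional on $\mathcal U^a$. If there is none, the test passes. Otherwise disclose whether the event occurs. If it does, disclose $y$ and declare failure. If it does not, continue with the remaining set $\mathcal U^{a+1}$.

The measures $\alpha^a$ decrease geometrically, so the test ends almost surely, at some index $a_*$. The sets are nested, and hence $\Pr(\alpha^{a_*}\le u\alpha^1)\le u$ for $0<u<1$. It follows that $\mathbb E\ln(\alpha^1/\alpha^{a_*})\le1$. The final reference measure is $\alpha^{a_*}$ after a pass and exceeds $e^{\delta k}\alpha^{a_*}$ after a failure. This proves the bound on $\Psi$.

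After a pass, each listed probe satisfies $\Pr(y\in\mathcal A)\le e^{\delta k}\sigma(\mathcal A)+e^{-\delta k}$ for every measurable $\mathcal A$. Equation 4.3 gives the inequality of definition 1 for these probes. Continuity in $v$ and Fatou's lemma extend it to all probes. ∎

A single spread player can still give a probe a constant bias. A product of $L$ of them removes it. Call players $1,\dots,L$ the first half and the rest the second half. A half is *aligned* if $U_jD_j=D_{j+1}$ for all consecutive players in it.

**Lemma 5.** *Suppose that a half is aligned and all its players are spread. Let $O$ be the product of its matrices, or the transpose of that product. Let $Z$ be a known matrix with $\ell\le\gamma k$ orthonormal columns, orthogonal to the subspace on which $O$ is known. Put $Y=OZ$. For known $z\in\mathbb R^k$, $g\in\mathbb R^\ell$, and $A\in\mathbb R^{\ell\times k}$ with $\|A\|\le1$, we have, given the history,*

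$$|\mathbb E\,z^\top Yg|\le\frac{\|z\|\|g\|}k,\qquad\mathbb E(z^\top Yg)^2\le\frac{9\|z\|^2\|g\|^2}k,\qquad\Pr\big(\|AY\|>\tfrac12\big)\le2e^{-\delta k/2}.$$

**Proof.** Write $O=O_L\cdots O_1$ in terms of its independent factors. Take $\|g\|=1$, and put $y_0=Zg$, $y_j=O_jy_{j-1}$, and $\Sigma_j=\mathbb E\,y_jy_j^\top$. Each $\Sigma_j$ has trace 1. By alignment, $y_j$ lies in the orthogonal complement of the known range of $O_j$. For a unit vector $v$ in that complement, $y=O_j^\top v$ is a probe, and it is independent of $y_{j-1}$.

Applying definition 1 to a linear function gives

$$v^\top\mathbb Ey_j=(\mathbb Ey)^\top\mathbb Ey_{j-1}\le\big(\tfrac18+2e^{-\delta k}\big)\|\mathbb Ey_{j-1}\|\le\tfrac12\|\mathbb Ey_{j-1}\|.$$

Thus $\|\mathbb Ey_L\|\le2^{-L}\le1/k$, which is the first bound.

The function $\|\Sigma_{j-1}^{1/2}y\|$ has Lipschitz constant $\|\Sigma_{j-1}\|^{1/2}$ and spherical mean at most $\sqrt{2/k}$. Therefore

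$$v^\top\Sigma_jv=\mathbb E\,y^\top\Sigma_{j-1}y\le\frac4k+\Big(\frac1{32}+2e^{-\delta k}\Big)\|\Sigma_{j-1}\|\le\frac4k+\frac12\|\Sigma_{j-1}\|.$$

Thus $\|\Sigma_L\|\le8/k+2^{-L}\le9/k$, which is the second bound.

Finally, condition on $O_1,\dots,O_{L-1}$. For each unit $g$, the vector $Yg$ is a probe of the remaining player. The spherical mean of $\|Ay\|$ is at most $\sqrt{2\ell/k}\le\frac18$, so $\Pr(\|AYg\|>\frac14)\le2e^{-\delta k}$. Take a $\frac12$-net of the unit sphere of $\mathbb R^\ell$ with at most $5^\ell\le e^{\delta k/2}$ points. The norm $\|AY\|$ is at most twice the maximum of $\|AYg\|$ over the net, and a union bound finishes the proof. ∎

**4.3 The Number of Bits Needed.**

**Lemma 6.** *Suppose that a deterministic protocol writes at most $C$ bits and, with probability at least $\frac12$, yields an estimate $\hat x$ with $\|\hat x-x^\circ\|\le\frac14$. Then $C\ge c_1k^2$, where $c_1>0$ is an absolute constant.*

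**Proof.** *The observer's procedure.* Before each bit, the following will hold: all players are spread, and $U_jD_j=D_{j+1}$ for all $j<2L$. In particular, $M$ is known on $S=D_1$. After the bit, the observer marks its writer and proceeds as follows.

1. While some player is marked, test that player. After a pass, remove the mark. After a failure, follow the disclosed vector forward and backward through the other players of the same half, disclosing one probe for each. The half is then aligned again. Mark all its players.
2. If step 1 had no failure, wait for the next bit. If it had $\ell\ge1$ failures, its half has gained $\ell$ dimensions. Carry these across the junction between players $L$ and $L+1$ and through the other half, disclosing $\ell$ probes for each of its players. We call this a *batch*. It runs forward through the second half or backward through the first, and it enlarges $S$ by $\ell$ dimensions. Mark all players of the half just crossed, and return to step 1.

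The marked players always lie in one half, and unmarked players are spread. Hence a half is aligned and spread just before a batch crosses it.

When the protocol and this procedure have finished, the observer makes one more disclosure if $\hat x\notin S$. The unit vector along $P\hat x$ is followed through the first half and then carried through the second half, as a last batch of size one. After that, $\hat x\in S$.

Let $\Phi$ count the failures. The observer *aborts* as soon as $\Phi=\lfloor\gamma k\rfloor$. Thus all dimensions stay at most $\gamma k$, and the sizes of all batches sum to at most $\gamma k$.

*The number of failures.* Each pass removes a mark, and at most $C+2L\Phi$ marks are made. There are therefore at most $C+(2L+1)\Phi$ tests, and the total number of operations is bounded. Summing the conditional expected changes of $\Psi$ and using lemma 4, we obtain

$$0\le C\ln2+C+(2L+1)\mathbb E\Phi-\delta k\,\mathbb E\Phi.$$

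Since $2L+1\le\delta k/2$,

$$\mathbb E\Phi\le\frac{4C}{\delta k}.\tag{4.4}$$

*The motion of $\tau$.* Consider the batches up to and including the first one after which $|\tau-1|>\frac14$, or all batches if there is no such one. Take one of them, of size $\ell$, and condition on the history before it.

Suppose first that it runs forward. In equation 4.2, $X$ is then known, and $Y$ has the form required by lemma 5. Put

$$z=QH^\top b,\qquad g=X^\top Hb,\qquad A=X^\top HQ.$$

These are known, and $K=AY$. Lemma 3 gives $\|z\|^2\le\frac32$, $\|g\|^2\le\frac32$, and $\|A\|\le1$. The change of $\tau$ equals

$$z^\top Yg+z^\top Y(I-K)^{-1}AYg.$$

Call the first term $\xi$. When $\|K\|\le\frac12$, the modulus of the second is at most $\zeta=2\|Y^\top z\|\,\|AYg\|$. Apply lemma 5 to each coordinate of $Y^\top z$ and of $AYg$, and use the Cauchy-Schwarz inequality. Together with the other bounds of that lemma, this gives

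$$|\mathbb E\xi|\le\frac3{2k},\qquad\mathbb E\xi^2\le\frac{21}k,\qquad\mathbb E\zeta\le\frac{27\ell}k,\qquad\Pr\big(\|K\|>\tfrac12\big)\le2e^{-\delta k/2}.$$

For a backward batch, transpose equation 4.2. This exchanges $(X,Y,P,Q,H)$ with $(Y,X,Q,P,H^\top)$ and yields the same bounds.

Now sum over the batches. The conditional means of the terms $\xi$ total at most $\frac32\gamma$ in modulus. Their centered parts form a martingale with second moment at most $21\gamma$. Also $\mathbb E\sum\zeta\le27\gamma$. By the inequalities of Chebyshev and Markov, outside an event of probability

$$2100\gamma+270\gamma+2\gamma ke^{-\delta k/2}<\tfrac1{10},$$

every $K$ has norm at most $\frac12$, and the martingale and $\sum\zeta$ both end with modulus at most $\frac1{10}$. The total change of $\tau$ is then less than $\frac14$ in modulus. Hence $\tau$ leaves $[\frac34,\frac54]$ with probability less than $\frac1{10}$.

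*Conclusion.* If the protocol succeeds and the observer does not abort, the final $S$ contains $\hat x$, and lemma 3 gives $\tau\le\frac58$. The observer must therefore abort with probability at least $\frac25$. Thus $\mathbb E\Phi\ge\frac25\lfloor\gamma k\rfloor$, and equation 4.4 completes the proof. ∎

## 5 Lower Bound for Networks

We now place the players far apart in a network, so that the cost of the game is paid across many disjoint cuts. Summing over cuts in this way goes back at least to Tiwari (1987).

**5.1 The Hard Instances.** Assume that $\kappa$ is large, $n\ge\sqrt\kappa$, and $6\le d\le c_0\sqrt\kappa/\log\kappa$, where $c_0$ is a small constant. Put $q=\lfloor d/6\rfloor$ and $L=\lceil\log_2\kappa\rceil$. Let $p$ be the largest even integer with $1200Lp^2q\le\sqrt\kappa$. Then $p\ge2$. With $k=pq$ and $\Lambda=6Lp$, we have

$$200k\Lambda\le\sqrt\kappa,\qquad k=\Theta\big(\sqrt{d/L}\;\kappa^{1/4}\big).\tag{5.1}$$

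In particular, $k$ and $L$ satisfy the assumptions of section 4.

A *ring* consists of $\Lambda$ columns, indexed modulo $\Lambda$. Each column has $k$ nodes, divided into groups $1,\dots,p$ of size $q$. Two nodes in consecutive columns are joined if their group numbers differ by at most one.

Take $m=\lfloor n/(k\Lambda)\rfloor$ rings. Choose one node in group 1 of column 0 of each ring, and join these nodes and the $n-mk\Lambda$ leftover nodes by a path. Within a ring, nodes of group 1 have degree $4q$ and all others have degree at most $6q$. The resulting graph $G$ is thus connected and has maximum degree at most $d$.

Call a $k\times k$ matrix *local* if it couples only groups whose numbers differ by at most one.

**Lemma 7.** *Every orthogonal $k\times k$ matrix is a product of $2p$ local orthogonal matrices.*

The proof is in the appendix. Given $U_1,\dots,U_{2L}$ for a ring, define $T_0,\dots,T_{\Lambda-1}$ by listing, for each $j$ in turn, the $2p$ factors of $U_j$ in their order of application and then $p$ identity matrices. Then $T_{\Lambda-1}\cdots T_0=M$. Write $x_c$ for the part of $x$ in column $c$, and define an orthogonal matrix $W$ by $(Wx)_{c+1}=T_cx_c$. Let $\bar b$ equal $b$ in column 0 and zero elsewhere. On this ring, set

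$$J=\tfrac14(I-W)^\top(I-W)=\tfrac14(2I-W-W^\top),\qquad h=\frac{(I-W)^\top\bar b}{4\sqrt m}.\tag{5.2}$$

Each ring has its own matrices $U_j$. The edges of the connecting path have $J_{ij}=0$, and leftover nodes have $J_{ii}=\frac12$ and $h_i=0$.

On a ring, the solution is $(I-W)^{-1}\bar b/\sqrt m$, and its column 0 is $x^\circ/\sqrt m$. Since $T_{\Lambda-1}=I$, the vector $h$ does not depend on the matrices $U_j$. Call a ring *good* if $\|(I-M)^{-1}\|\le100k$.

**Lemma 8.** *With Haar-distributed matrices, a ring is good with probability at least $199/200$. If all rings are good, $(J,h)$ is admissible.*

**Proof.** The product $M$ is Haar distributed on $SO(k)$. For even $k$, the one-point density of its eigenangles in $[0,\pi]$ is

$$\frac1\pi+\frac2\pi\sum_{j=1}^{k/2-1}\cos^2(j\theta)\le\frac k\pi$$

(Meckes, 2019, chap. 3). A ring that is not good has an eigenangle below $\pi/(200k)$. This has probability at most $1/200$.

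The matrix $W^\Lambda$ is block diagonal, with blocks conjugate to $M$. If $\omega$ is an eigenvalue of $W$, then $\omega^\Lambda$ is therefore an eigenvalue of $M$. On a good ring,

$$|1-\omega|\ge\frac{|1-\omega^\Lambda|}\Lambda\ge\frac1{100k\Lambda}.$$

By equation 5.1, the eigenvalues $|1-\omega|^2/4$ of $J$ lie in $[1/\kappa,1]$. Finally, $\|h\|\le\frac12$. ∎

**5.2 Reduction to the Game.**

**Theorem 2.** *There are constants $c_0,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $n\ge\sqrt\kappa$, and $6\le d\le c_0\sqrt\kappa/\log\kappa$, and let $G$ be the connected graph of section 5.1, which has $n$ nodes and maximum degree at most $d$. Consider any algorithm in the model of section 2.1 with $\log_2\kappa\le B\le\kappa^{1/4}$. Suppose that, for every admissible input, it achieves $\|\hat x-x^*\|\le1/100$ with probability at least $2/3$. Then its worst-case expected cost is*

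$$\Omega\left(\frac{n\sqrt d\,\kappa^{1/4}}{B\log^{3/2}\kappa}\right).$$

*The same holds if a broadcast of one parameter to all neighbors is charged as a single transmission.*

**Proof.** Let $\mathcal C$ bound the expected cost on admissible inputs. Draw the matrices of the rings independently from the Haar law, conditioned on every ring being good.

Choose a ring $r$ and an offset $u\in\{1,\dots,p\}$ uniformly at random. In each of the $2L$ runs of identity matrices in ring $r$, cut the edges between the two columns linked by the $u$th identity. This divides the ring into $2L$ arcs, and the data in arc $j$ depend only on $U_j$. Give arc $j$ to player $j$. Player 1, who holds column 0, also receives everything outside ring $r$.

A transmission, even a broadcast, passes between players for at most two of the $mp$ choices of $(r,u)$. The expected number of crossing parameters is thus at most $2\mathcal C/(mp)$. When the algorithm succeeds, at most a fraction $1/100$ of the rings have error greater than $1/(10\sqrt m)$. With probability at least $\frac23-\frac2{100}$, therefore, the error on ring $r$ is at most $1/(10\sqrt m)$ and at most $200\,\mathcal C/(mp)$ parameters cross.

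Now remove the conditioning on ring $r$. By lemma 8, with probability greater than $\frac12$ that ring is good and both bounds hold. Fix $r$, $u$, the random bits, and the data of the other rings so that this remains true. The only randomness left is that of the independent Haar matrices $U_1,\dots,U_{2L}$ of ring $r$.

The players simulate the network on the board. Each announces the round of its next crossing transmission, if there is one, computed as though nothing further will arrive from other players. The earliest announcement is correct. Its author writes the crossing parameters of that round, with labels identifying their edges or, for broadcasts, their senders. The author and the recipients then renew their announcements. A round number or a label takes $O(B)$ bits. The simulation thus uses $O(LB)$ bits at the start and $O(B)$ bits per crossing parameter. It is stopped if more than $200\,\mathcal C/(mp)$ parameters cross.

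At the end, player 1 writes column 0 of $\sqrt m\,\hat x$ on ring $r$ to accuracy $\frac1{10}$. On the event above, this vector has norm at most $100k+1$, so $O(k\log k)$ bits suffice, and the result is within $\frac14$ of $x^\circ$. Lemma 6 gives

$$c_1k^2\le O\Big(\frac{B\,\mathcal C}{mp}+LB+k\log k\Big).$$

By equation 5.1 and the bound $B\le\kappa^{1/4}$, the last two terms are $o(k^2)$. Since $m\ge n/(12kLp)$, we conclude that

$$\mathcal C=\Omega\Big(\frac{mpk^2}B\Big)=\Omega\Big(\frac{nk}{LB}\Big).$$

Substituting $k$ from equation 5.1 proves the theorem. ∎

**Remark 1.** For graphs of maximum degree $d\le\sqrt\kappa$, we have $|E|\le nd\le n\sqrt d\,\kappa^{1/4}$. Take $\epsilon=1/100$ and the word length $B=\Theta(\log(n\kappa))$ of theorem 1. Whenever the hypotheses of theorem 2 hold, the two theorems then differ by a factor polylogarithmic in $n\kappa$. In this range, broadcasting gains at most such a factor over edge-specific transmission in the worst case.

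## 6 Conclusion

On known synchronous networks of bounded degree with at least $\sqrt\kappa$ nodes, the worst-case number of parameters per node needed for quadratic optimization is $\kappa^{1/4}$, up to logarithmic factors. For degrees $d$ up to nearly $\sqrt\kappa$, it is $\sqrt d\,\kappa^{1/4}$. The optimum is reached by moving the coefficients a moderate distance once and then iterating on the cluster boundaries alone.

The lower bound concerns worst-case graphs and matrices, and particular instances can be much cheaper. The algorithm assumes reliable links and concentrates computation, storage, and traffic at the cluster heads. We do not know whether the same total cost can be reached when each node stores only polylogarithmically many parameters per neighbor.

## Appendix: Proof of Lemma 7

We use a block form of the parallel Givens ordering of Sameh and Kuck (1978). View the matrix as a $p\times p$ array of $q\times q$ blocks. For $i>j$, annihilate block $(i,j)$ at time $p-i+2j-1$ by an orthogonal transformation of block rows $i-1$ and $i$. A QR factorization provides this transformation, measurably in the matrix. At that time both rows already vanish in the block columns before $j$, so no zero is destroyed.

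Transformations made at the same time act on disjoint pairs of rows, so together they form one local orthogonal matrix. After time $2p-3$, the remaining matrix is orthogonal and block triangular, hence block diagonal. This gives $2p-2$ local factors, to which we add two identities. ∎

## References

Braverman, M., Hazan, E., Simchowitz, M., & Woodworth, B. (2020). The gradient complexity of linear regression. In *Proceedings of the Conference on Learning Theory*.

Dereziński, M., Epperly, E. N., & Meyer, R. A. (2026). *The matrix-vector complexity of Ax = b*. arXiv:2602.04842.

Forster, S., Goranci, G., Liu, Y. P., Peng, R., Sun, X., & Ye, M. (2021). Minor sparsifiers and the distributed Laplacian paradigm. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*.

Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D. P., & Ye, G. (2024). Improving the bit complexity of communication for distributed convex optimization. In *Proceedings of the ACM Symposium on Theory of Computing*.

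Golub, G. H., & Varga, R. S. (1961). Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik*, *3*, 147–168.

Göös, M., Pitassi, T., & Watson, T. (2017). Query-to-communication lifting for BPP. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*.

Ledoux, M. (2001). *The concentration of measure phenomenon*. Providence, RI: American Mathematical Society.

Luo, Z.-Q., & Tsitsiklis, J. N. (1993). On the communication complexity of distributed algebraic computation. *Journal of the ACM*, *40*, 1019–1047.

Malioutov, D. M., Johnson, J. K., & Willsky, A. S. (2006). Walk-sums and belief propagation in gaussian graphical models. *J. Mach. Learn. Res.*, *7*, 2031–2064.

Meckes, E. S. (2019). *The random matrix theory of the classical compact groups*. Cambridge: Cambridge University Press.

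Miller, G. L., Peng, R., & Xu, S. C. (2013). Parallel graph decompositions using random shifts. In *Proceedings of the ACM Symposium on Parallelism in Algorithms and Architectures*.

Sameh, A. H., & Kuck, D. J. (1978). On stable parallel linear system solvers. *Journal of the ACM*, *25*, 81–91.

Shin, S., Zavala, V. M., & Anitescu, M. (2020). Decentralized schemes with overlap for solving graph-structured optimization problems. *IEEE Transactions on Control of Network Systems*, *7*, 1225–1236.

Simon, B. (1983). Semiclassical analysis of low lying eigenvalues, I. *Annales de l'Institut Henri Poincaré A*, *38*, 295–308.

Tiwari, P. (1987). Lower bounds on communication complexity in distributed computer networks. *Journal of the ACM*, *34*, 921–938.

Toselli, A., & Widlund, O. (2005). *Domain decomposition methods: Algorithms and theory*. Berlin: Springer.

Vempala, S. S., Wang, R., & Woodruff, D. P. (2020). The communication complexity of optimization. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

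Zhang, G., & Heusdens, R. (2012). Linear coordinate-descent message passing for quadratic optimization. *Neural Computation*, *24*, 3340–3370.
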